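\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[bookmarks]{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Sw}{\mathcal{S}(\mathbb{R})}
\newcommand{\I}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[The scope of Stein's method]{The scope of Stein's method for infinitely divisible and tempered stable distributions}
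\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the L\'evy--Khintchine Stein operator of an infinitely divisible distribution (IDD) that need not be self-decomposable. With no moment assumption, the Stein identity on Schwartz functions characterizes the IDD if, in at least one tail, the L\'evy measure $\nu$ gives mass $O(1/|x|)$ to the unit interval at $x$. This condition is also necessary if the characterization is to hold for every L\'evy measure dominated by $\nu$. For some semistable laws, the solutions of the identity are dense in total variation among all absolutely continuous laws. For an IDD with finite mean and characteristic function $\phi$, the Stein equation on $\R$ has a bounded solution for every Schwartz test function if and only if $\sup_{0\le s\le t}|\phi(t)/\phi(s)|$ grows at most polynomially. For tempered $\alpha$-stable laws with $0<\alpha<1$ and finite mean, the usual Stein factors hold up to a constant whenever the tempering function is H\"older continuous of order $\alpha(1-\alpha)$ near the origin. At every smaller order, bounded solutions can fail to exist.
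\end{abstract}

\maketitle

\section{Introduction}

\noindent
Stein's method estimates the distance from a random variable (rv) to a target distribution in three steps. One finds an identity that characterizes the target, solves the associated Stein equation, and obtains bounds on the solution, called Stein factors. Every infinitely divisible distribution (IDD) has a natural Stein operator, which is read off from its L\'evy--Khintchine formula. Arras and Houdr\'e \cite{AH} proved that this operator characterizes the IDD when first moments are finite, and they solved the Stein equation for self-decomposable targets. Stable and other self-decomposable laws without a mean were treated in \cite{AH2,CNXYZ}. Upadhye and Barman \cite{UB} derived the identity for an IDD with a differentiable characteristic function (cf). Outside the self-decomposable class, the equation has been solved for nonnegative compound Poisson laws \cite{BCL,BU} and for small perturbations of tractable targets \cite{BCX}. To our knowledge, it has remained open whether the identity always characterizes the IDD, and for which IDD the equation can be solved.

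\vskip 2ex
\noindent
A tempered stable distribution (TSD) is obtained by multiplying a stable L\'evy measure by a tempering function $q$. For the exponential tempering of Koponen \cite{Ko}, Barman, Upadhye and Vellaisamy \cite{BUV} carried out the three steps. Their solution $f_h$ for a test function $h$ satisfies
\begin{equation}\label{factors}
\|f_h^{(k)}\|\le \frac{1}{k+1}\,\|h^{(k+1)}\|,\qquad k\ge0.
\end{equation}
They state the identity for Schwartz functions and pass it to the stable limit, which has no mean. In a separate argument, on compound Poisson approximation, they use an auxiliary condition from \cite{AH}: the cf $\phi$ should make $|\phi(t)|\int_0^t|\phi(s)|^{-1}ds$ grow at most polynomially. Their solution rests on self-decomposability, which is usually lost for general tempering functions such as those of \cite{RS}.

\vskip 2ex
\noindent
We show that both the characterization and the solvability can fail, and we give sharp conditions for them. First, without any moment assumption, the identity on Schwartz functions characterizes the IDD if $x\nu([x,x+1])$ or $x\nu([-x-1,-x])$ is bounded for $x\ge1$, where $\nu$ is the L\'evy measure (Theorem \ref{thm:char}). This condition is necessary and sufficient for the characterization to hold for all L\'evy measures $\nu'\le\nu$ (Corollary \ref{cor:iff}). For the symmetric dyadic semistable laws of index below one, every absolutely continuous law is a total variation limit of solutions of the identity (Example \ref{ex:semi}).

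Next, for an IDD with finite mean, we prove that the auxiliary condition above is necessary and sufficient for the Stein equation on $\R$ to have a bounded solution for every Schwartz test function (Theorem \ref{thm:solve}). It then yields Stein factors with a fixed loss of derivatives. Among IDD with finite mean, the exact bounds \eqref{factors} hold only for the self-decomposable ones (Theorem \ref{thm:sd}).

Finally, for TSD with index $\alpha\in(0,1)$ and finite mean, we find the H\"older regularity of $q$ that the method needs (Theorem \ref{thm:temper}). If $q$ is H\"older continuous of order $\alpha(1-\alpha)$ near the origin, then \eqref{factors} holds up to a constant. At any smaller order, an arbitrarily small perturbation of the exponential tempering can leave the equation with no bounded solution.

\vskip 2ex
\noindent
Section \ref{sec:pre} fixes the notation. Section \ref{sec:stein} treats the identity, the equation and the Stein factors for a general IDD. Section \ref{sec:tsd} contains the results on TSD, and an example in which the error in the Stein identity is exponentially smaller than the error of approximation.

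\section{Preliminary results}\label{sec:pre}

\subsection{Properties of infinitely divisible distributions}
Throughout, $X\sim ID(b,\sigma^2,\nu)$ has law $\mu$ and cf $\phi=e^{\psi}$, where
\[
\psi(z)=ibz-\tfrac12\sigma^2z^2+\int_\R\big(e^{izu}-1-izu\I_{\{|u|\le1\}}\big)\nu(du).
\]
We refer to \cite{Sato} for standard facts. For $\beta>0$, $\E|X|^\beta<\infty$ if and only if $\int_{|u|>1}|u|^\beta\nu(du)<\infty$. If $\E|X|<\infty$, then $\psi\in C^1$ and, for some $L\ge1$,
\begin{equation}\label{psiprime}
|\psi'(z)|\le L(1+|z|).
\end{equation}
The rv $X$ is self-decomposable if $\phi(z)/\phi(az)$ is a cf for each $a\in(0,1)$.

We write $\|\cdot\|$ for the supremum norm, and $\|\cdot\|_1$ for the $L^1$ norm of a function or the total variation norm of a measure. The letter $C$ denotes a constant that may change from line to line. The Fourier transform (FT) is $\widehat g(z)=\int e^{izx}g(x)dx$. The Cauchy--Schwarz inequality and Plancherel's theorem give
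\begin{equation}\label{carlson}
\|g\|_1\le\|\widehat g\|_{L^2}+\|\widehat g\,'\|_{L^2}.
\end{equation}
If $\tau$ is a finite signed measure, then $e^{\widehat\tau}$ is the FT of a measure of norm at most $e^{\|\tau\|_1}$.

We often separate the large jumps. Let $\nu_1$ be the restriction of $\nu$ to $\{|u|>1\}$, let $c=\nu_1(\R)$, and put
\[
K(du)=u\,\nu_1(du),\qquad \pi=e^{-c}\sum_{n\ge0}\frac{\nu_1^{*n}}{n!},\qquad \widetilde\pi=e^{c}\sum_{n\ge0}\frac{(-1)^n\nu_1^{*n}}{n!}.
\]
Then $\pi*\widetilde\pi=\delta_0$ and $|\widetilde\pi|\le e^{2c}\pi$. Also $\mu=\mu_0*\pi$, where $\mu_0$ is the law of $X_0\sim ID(b,\sigma^2,\nu-\nu_1)$. The rv $X_0$ has all moments, and its exponent $\psi_0$ is smooth.

For $\alpha\in(0,1)$ and $m_1,m_2>0$, the stable L\'evy measure is
\[
\nu_\alpha(du)=\big(m_1\I_{\{u>0\}}+m_2\I_{\{u<0\}}\big)|u|^{-1-\alpha}du .
\]
A \emph{tempering function} is a Borel function $q\ge0$ with $q(0)=1$ and $\int|u|q(u)\nu_\alpha(du)<\infty$. We write $X\sim \mathrm{TSD}(q)$ if
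\[
\phi(z)=\exp\Big(\int_\R(e^{izu}-1)q(u)\nu_\alpha(du)\Big).
\]
Such an $X$ has finite mean. The exponential tempering is
\begin{equation}\label{q0}
q_0(u)=e^{-\lambda_1u}\I_{\{u\ge0\}}+e^{-\lambda_2|u|}\I_{\{u<0\}},\qquad \lambda_1,\lambda_2>0 .
\end{equation}

\subsection{The steps of Stein's method}
Let $C_b^r$ be the space of functions with bounded continuous derivatives of orders $0,\dots,r$. Its norm is $\|h\|_{(r)}=\max_{k\le r}\|h^{(k)}\|$ and its unit ball is $\Hc_r$. The smooth Wasserstein distance is
\[
d_{\Hc_r}(W,X)=\sup_{h\in\Hc_r}|\E h(W)-\E h(X)|.
\]
Let $\Sw$ be the Schwartz space, and let $\F$ be the class of $f\in C^1_b$ for which $xf(x)$ is bounded. Thus $C_c^\infty\subset\Sw\subset\F$. The Stein operator of $X$ is
\begin{equation}\label{op}
\A f(x)=(b-x)f(x)+\sigma^2f'(x)+\int_\R u\big(f(x+u)-f(x)\I_{\{|u|\le1\}}\big)\nu(du).
\end{equation}
It is defined for $f\in\F$, and for all $f\in C_b^1$ if $\E|X|<\infty$. For a TSD it reduces to the operator $-xf(x)+\int uf(x+u)\nu(du)$ of \cite{BUV}. We denote the operator of $X_0$ by $\B$, so that
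\[
\A f(x)=\B f(x)+\int f(x+u)K(du).
\]
The function $\B f$ is bounded for $f\in\F$.

A rv $W$ \emph{satisfies the Stein identity on} a class of functions if $\A f(W)$ is integrable with mean zero for each $f$ in the class. If $\E|X|<\infty$, then $X$ satisfies it on $C_b^1$; see \cite[Theorem 3.1]{AH} and the remark following that theorem. Applying this to $f(\cdot+y)$ gives
\begin{equation}\label{shift}
\E\,\A f(X+y)=-y\,\E f(X+y),\qquad f\in C_b^1,\ y\in\R,\quad\text{if }\E|X|<\infty .
\end{equation}
The Stein equation, which we always pose on the whole line, is
\begin{equation}\label{eq}
\A f(x)=h(x)-\E h(X),\qquad x\in\R .
\end{equation}

For $g\in C_c^\infty$ we have $\int g\,\A f\,dx=\int f\,\A^*g\,dx$, where $\A^*g=\B^*g+K*g$ and
\[
\B^*g(x)=(b-x)g(x)-\sigma^2g'(x)+\int_{|u|\le1}u\big(g(x-u)-g(x)\big)\nu(du).
\]
Suppose that $\E|X|<\infty$. Then
\begin{equation}\label{adjbound}
\|\A^*g\|_1\le C\big(\|(1+|x|)g\|_1+\|g'\|_1\big).
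\end{equation}
In this case a bounded Borel function $f$ is a \emph{weak solution} of \eqref{eq} if $\int f\A^*g\,dx=\int(h-\E h(X))g\,dx$ for all $g\in C_c^\infty$. The \emph{Stein discrepancy} of an integrable rv $W$ is
\[
\D(W)=\sup_{f\in\Hc_1}|\E\,\A f(W)| .
\]

\section{Stein's method for infinitely divisible distributions}\label{sec:stein}

\subsection{The Stein identity}
No moments are assumed in this subsection. Put $w(x)=(1+|x|)^{-1}$ and $f_z=f(\cdot+z)$. For $f\in\F$,
\begin{equation}\label{trans}
\A f_z(y)=\B f(y+z)+zf(y+z)+\int f(y+z+u)K(du).
\end{equation}
Suppose that $\pi*|K|$ is locally finite. Writing $z=u_1+\dots+u_n$ and using symmetry, we get $z\,\nu_1^{*n}(dz)=n\,(K*\nu_1^{*(n-1)})(dz)$. Summation over $n$ gives
\begin{equation}\label{leib}
z\pi=K*\pi,\qquad z\widetilde\pi=-K*\widetilde\pi,\qquad |z|\pi\le|K|*\pi .
\end{equation}
Hence the last two terms of \eqref{trans} cancel on integration against $\widetilde\pi(dz)$, provided that the integrals converge absolutely. This is the basis of the next lemma.

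\begin{lem}\label{lem:key}
\begin{enumerate}
\item[(i)] If $\mu*|K|$ is locally finite, then $\E\,\A f(X)=0$ for every $f\in\F$ that is integrable with respect to $\mu*|K|$. If $\E|X|^{1/2}<\infty$, this applies to all $f\in\F$.
\item[(ii)] Let $W$ have law $\rho$ and satisfy the Stein identity on $C_c^\infty$. If $\rho*\pi*|K|$ is locally finite, then $\rho=\mu$.
\end{enumerate}
\end{lem}

\begin{proof}
A positive measure is locally finite if its convolution with some probability measure is. So \eqref{leib} is available in both parts.

(i) Apply \eqref{shift} to $X_0$ and integrate against $\pi$. By \eqref{leib},
\[
\E\,\B f(X)=-\int z\,\E f(X_0+z)\,\pi(dz)=-\int f\,d(\mu*K),
\]
which is the first claim. Next, $|u|\le|u|^{1/2}(|x+u|^{1/2}+|x|^{1/2})$ gives
\begin{equation}\label{half}
\int w\,d(\mu*|K|)\le\big(1+\E|X|^{1/2}\big)\int|u|^{1/2}\nu_1(du).
\end{equation}
Since $|f|\le Cw$ for $f\in\F$, the second claim follows.

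(ii) Let $f\in C_c^\infty$ and integrate \eqref{trans} against $\rho(dy)\widetilde\pi(dz)$. The first term on the right is bounded. The other two are absolutely integrable, by the hypothesis and \eqref{leib}, and their integrals cancel. The left side integrates to zero. Thus $\tau=\rho*\widetilde\pi$ satisfies $\int\B f\,d\tau=0$, and by density this holds for all $f\in\Sw$.

Take $f(x)=\int e^{izx}F(z)dz$ with $F\in C_c^\infty$. Then $\B f(x)=-i\int e^{izx}(F'+\psi_0'F)(z)dz$, so that
\[
\int\widehat\tau\,e^{-\psi_0}\,(e^{\psi_0}F)'\,dz=0 .
\]
Hence the continuous function $\widehat\tau e^{-\psi_0}$ is constant. Its value at $0$ is $1$, so $\tau=\mu_0$ and $\rho=\mu_0*\pi=\mu$.
\end{proof}

\begin{thm}\label{thm:char}
Let $X\sim ID(b,\sigma^2,\nu)$, and suppose that
\begin{equation}\label{T}
\sup_{x\ge1}x\,\nu([x,x+1])<\infty\qquad\text{or}\qquad \sup_{x\ge1}x\,\nu([-x-1,-x])<\infty .
\end{equation}
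Then $X$ satisfies the Stein identity on $\Sw$, and every rv that satisfies it on $C_c^\infty$ has the law of $X$.
\end{thm}

\begin{proof}
By reflection we may assume the second condition. Let $x^-=\max(-x,0)$, and for a finite positive measure $\tau$ put
\[
[\tau]=\sup_{y\in\R}\int_{[y,y+1]}x^-\,\tau(dx).
\]
Then $[\nu_1]<\infty$. Since $(x+x')^-\le x^-+(x')^-$, we have
\[
[\tau*\tau']\le[\tau]\|\tau'\|_1+\|\tau\|_1[\tau'].
\]
It follows that $[\pi]\le[\nu_1]$ and $[\mu]\le\E|X_0|+[\nu_1]$.

Let $\tau$ be a probability measure with $[\tau]<\infty$, and let $f\in\Sw$. The inequality $|u|\le|x+u|+x^-+u^-$ gives
\begin{equation}\label{finite}
\int|f|\,d(\tau*|K|)\le c\|xf\|+\big(c[\tau]+[\nu_1]\big)\sum_{k\in\mathbb Z}\sup_{[k,k+1]}|f|<\infty .
\end{equation}
Taking $\tau=\mu$ and using Lemma \ref{lem:key}(i), we obtain the first assertion.

Now let $W$ have law $\rho$ and satisfy the identity on $C_c^\infty$. Fix $g\in C_c^\infty$ with $\I_{[0,1]}\le g\le\I_{[-1,2]}$, and let $f=g(\cdot-y)$ with $y\le-2$. The jumps $u>1$ contribute a nonnegative amount to $\A f$. Therefore
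\[
\A f(x)\ge x^-\I_{[y,y+1]}(x)-|b|-\Big(\sigma^2+\int_{|u|\le1}u^2\nu(du)\Big)\|g'\|-3[\nu_1].
\]
Taking expectations at $x=W$ shows that $[\rho]<\infty$. Hence \eqref{finite} applies to $\tau=\rho*\pi$, and Lemma \ref{lem:key}(ii) gives $\rho=\mu$.
\end{proof}

\begin{rem}
Condition \eqref{T} holds if one tail of $\nu$ has a finite first moment or a monotone density. It therefore covers every IDD with finite mean, every IDD with jumps of one sign, and every self-decomposable law. In particular, Theorem \ref{thm:char} contains Proposition 3.1 and Corollary 3.2 of \cite{BUV}. The converse direction is argued there with the functions $e^{isx}$, which are not in $\Sw$.
\end{rem}

\noindent
We next show what can happen when \eqref{T} fails.

\begin{defn}
Let $I_j=[a_j,a_j+\ell_j]$, where $|a_j|\to\infty$ and $0\le\ell_j\to0$. The sequence $(I_j)$ is \emph{dominant} for $\nu$ if
\begin{equation}\label{dom}
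\kappa_j:=\int_{I_j}|u|\,\nu(du)\to\infty\qquad\text{and}\qquad \int_{\R\setminus I_j}\frac{|u|\,\nu_1(du)}{1+|u-a_j|}=o(\kappa_j).
\end{equation}
\end{defn}

\begin{thm}\label{thm:flex}
Suppose that $\nu$ has a dominant sequence with $a_j\to+\infty$ and another with $a_j\to-\infty$. Let $\beta\ge0$ be such that $|a_j|^\beta=o(\kappa_j)$ along both; $\beta=0$ is always allowed. Then, for every probability density $p$ and every $\varepsilon>0$, there is a rv $W$ with density $p_W$ such that
\[
\|p_W-p\|_1\le\varepsilon,\qquad \E|W|^\beta<\infty,
\]
and $W$ satisfies the Stein identity on $\F$.
\end{thm}

\noindent
The idea is that a very small mass placed near $-a_j$ cancels a given error near the origin, through the jumps in $I_j$. The scheme of successive corrections is loosely modelled on convex integration; see \cite{DS}.

\begin{proof}
Put $\|e\|_w=\int|e|w\,dx$, and note that $w(x+u)\le(1+|x|)w(u)$. For $g\in C_c^\infty$,
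\begin{equation}\label{wbounds}
\|\B^*g\|_w\le C(\|g\|_1+\|g'\|_1),\qquad \big\||K|*|g|\big\|_w\le c\,\|(1+|x|)g\|_1 .
\end{equation}

\emph{Step 1.} We claim that, if $\|e\|_w<\infty$ and $\eta>0$, there is a nonnegative $g\in C_c^\infty$ with
\begin{equation}\label{step}
\int(1+|x|^\beta)g\,dx\le\eta,\qquad \|e+\A^*g\|_w\le\eta,\qquad \big\||K|*g\big\|_w\le\|e\|_w+\eta .
\end{equation}
Let $v\in C_c^\infty$ be nonnegative. Along either dominant sequence put $v_j=\kappa_j^{-1}v(\cdot+a_j)$. Then $\int(1+|x|^\beta)v_j\,dx\to0$, and $\|\B^*v_j\|_w\to0$ by \eqref{wbounds}.

Let $K_j$ be the restriction of $K$ to $I_j$. For large $j$, the function $|K_j|*v_j$ is an average of translates of $v$ by at most $\ell_j$. So it tends to $v$ in $L^1$. Also, by \eqref{dom},
\[
\big\||K-K_j|*v_j\big\|_w\le\|(1+|x|)v\|_1\,\frac1{\kappa_j}\int_{\R\setminus I_j}w(u-a_j)\,|u|\,\nu_1(du)\to0 .
\]
Thus, in the norm $\|\cdot\|_w$, we have $|K|*v_j\to v$ and $\A^*v_j\to\pm v$, the sign being that of $a_j$.

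Choose nonnegative $v^+,v^-\in C_c^\infty$ within $\eta/4$, in this norm, of the positive and negative parts of $e$. Use the sequence tending to $-\infty$ for $v^+$, and the other one for $v^-$. Then $g=v_j^++v_j^-$ satisfies \eqref{step} for large $j$.

\emph{Step 2.} Choose a probability density $g_0\in C_c^\infty$ with $\|g_0-p\|_1\le\varepsilon/3$. Given $g_0,\dots,g_{n-1}$, put $e_{n-1}=\A^*(g_0+\dots+g_{n-1})$. Its norm $\|e_{n-1}\|_w$ is finite by \eqref{wbounds}. Let $g_n$ be given by Step 1 with $e=e_{n-1}$ and $\eta=\eta_n=2^{-n}\varepsilon/3$. Then $\|e_n\|_w\le\eta_n$ for $n\ge1$.

The function $G=\sum_{n\ge0}g_n$ is nonnegative and satisfies $\|G-g_0\|_1\le\varepsilon/3$ and $\int|x|^\beta G\,dx<\infty$. Moreover,
\[
\big\||K|*G\big\|_w\le\big\||K|*g_0\big\|_w+\|e_0\|_w+2\sum_{n\ge1}\eta_n<\infty .
\]
Let $f\in\F$. Since $\B f$ is bounded and $|f|\le Cw$, we get $\int|\A f|\,G\,dx<\infty$. Dominated convergence gives
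\[
\int G\,\A f\,dx=\lim_{n\to\infty}\int f\,e_n\,dx=0 .
\]
So $p_W=G/\|G\|_1$ has the required properties.
\end{proof}

\begin{cor}\label{cor:iff}
Fix $b$, $\sigma^2$ and $\nu$. The Stein identity on $\Sw$ characterizes $ID(b,\sigma^2,\nu')$ for every L\'evy measure $\nu'\le\nu$ if and only if \eqref{T} holds. If \eqref{T} fails, then $\nu'$ can be chosen so that $ID(b,\sigma^2,\nu')$ has all moments of order below one and satisfies its identity, while the conclusion of Theorem \ref{thm:flex} holds with $\beta=0$.
\end{cor}

\begin{proof}
Condition \eqref{T} passes to every $\nu'\le\nu$, so it is sufficient by Theorem \ref{thm:char}.

Suppose that it fails. For each $j\ge1$, both tails contain arbitrarily distant unit intervals on which $|u|\nu(du)$ has mass at least $j^2$. Each of these contains an interval of length $1/j$ with mass at least $j$. Choose such intervals $I_j=[a_j,a_j+1/j]$ with alternating signs, $|a_1|\ge4$ and $|a_{j+1}|\ge4|a_j|$. On $I_j$, let $\nu'$ be the multiple of $\nu$ for which $\int_{I_j}|u|\nu'(du)=j$. Let $\nu'$ vanish elsewhere.

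If $u\in I_i$ and $i\ne j$, then $|u-a_j|\ge|a_i|/2$. So the second integral in \eqref{dom} is at most $\sum_i2i4^{-i}$, while $\kappa_j=j$. Hence Theorem \ref{thm:flex} applies. Finally, for $0<\beta<1$,
\[
\int|u|^\beta\nu'(du)\le\sum_jj(4^j-1)^{\beta-1}<\infty,
\]
and Lemma \ref{lem:key}(i) shows that the law satisfies its identity.
\end{proof}

\noindent
We do not claim that \eqref{T} is necessary for each individual $\nu$. It is necessary in the following classical family.

\begin{exmp}[Semistable laws]\label{ex:semi}
Let $0<\alpha<2$, $b=\sigma=0$ and
\[
\nu=\sum_{j\in\mathbb Z}2^{-j\alpha}\big(\delta_{2^j}+\delta_{-2^j}\big).
\]
If $\alpha\ge1$, then \eqref{T} holds and the identity characterizes $X$.

Let $\alpha<1$, $a_j=\pm2^j$ and $\ell_j=0$. Then $\kappa_j=2^{j(1-\alpha)}$, and every other atom $u$ satisfies $|u-a_j|\ge|u|/2$. So the second integral in \eqref{dom} is at most $2c$, and Theorem \ref{thm:flex} applies with any $\beta<1-\alpha$. For instance, there are exact solutions of this Stein identity arbitrarily close to $\mathcal N(0,1)$ in total variation.

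For $1/2<\alpha<1$ the moment exponent is sharp: $X$ is a solution, and its law is the only solution with a finite moment of order $1-\alpha$. The first claim is Lemma \ref{lem:key}(i). For the second, if $\rho$ has this moment, then so does $\rho*\pi$, because $1-\alpha<\alpha$. The measure $|u|^\alpha\nu_1(du)$ has bounded mass on unit intervals, and
\[
|u|\le|u|^\alpha\big(|x+u|^{1-\alpha}+|x|^{1-\alpha}\big).
\]
Hence $\rho*\pi*|K|$ is locally finite, and Lemma \ref{lem:key}(ii) applies.
\end{exmp}

\subsection{The Stein equation}
Let $\E|X|<\infty$ and write $\A f=-xf+Tf$. The operator $T$ is a Fourier multiplier, with $Te^{isx}=-i\psi'(s)e^{isx}$. Therefore
\[
\A\Big(\frac{e^{isx}}{\phi(s)}\Big)=i\,\frac{\partial}{\partial s}\Big(\frac{e^{isx}}{\phi(s)}\Big).
\]
Integrating in $s$, we see that
\begin{equation}\label{Ft}
U_t(x)=-i\int_0^te^{isx}\frac{\phi(t)}{\phi(s)}\,ds\qquad\text{satisfies}\qquad \A U_t(x)=e^{itx}-\phi(t).
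\end{equation}
Integrals of this kind underlie the Stein--Tikhomirov method \cite{Ti,AMPS,AH} and the work of Barbour and Utev \cite{BU}.

Equation \eqref{eq} has at most one solution in $C_b^1$. Indeed, if $\A f=0$, then $\E f(X+y)=0$ for all $y$ by \eqref{shift}. Since $\phi$ has no zeros, Wiener's Tauberian theorem gives $f=0$. The next theorem settles existence.

\begin{thm}\label{thm:solve}
Let $X$ be infinitely divisible with $\E|X|<\infty$. The following are equivalent.
\begin{enumerate}
\item[(a)] There are $C$ and $p\ge0$ such that
\[
|\phi(t)|\le C(1+t)^p\,|\phi(s)|\qquad\text{for all }0\le s\le t.
\]
\item[(b)] There is an integer $r\ge0$ such that, for all $k\ge1$ and $h\in C_b^{k+r}$, equation \eqref{eq} has a solution $f_h\in C_b^k$ with $\|f_h\|_{(k)}\le C_k\|h\|_{(k+r)}$.
\item[(c)] For every $h\in\Sw$, equation \eqref{eq} has a bounded weak solution.
\end{enumerate}
Under {\rm(a)}, any integer $r>p+5/2$ works in {\rm(b)}. These conditions imply
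\begin{enumerate}
\item[(d)] There are $r$ and $C$ such that $d_{\Hc_r}(W,X)\le C\,\D(W)$ for all integrable $W$.
\end{enumerate}
If $X$ has an everywhere positive continuous density, then {\rm(d)} is equivalent to them.
\end{thm}

\begin{proof}
Clearly (b) implies (c) and (d).

\emph{Step 1: {\rm(a)} implies {\rm(b)}.} Since $|\phi|$ is even, (a) gives $\|U_t\|_{(k)}\le C(1+|t|)^{p+k+1}$ for all $t\in\R$. Let $n=k+r$ with $r>p+5/2$, and let $h\in C_b^n$. Put
\[
f_1(x)=-\frac{x\,h(x)}{1+x^2},\qquad h_1=h-\A f_1=\frac{h}{1+x^2}-Tf_1 .
\]
The norms of $f_1$ in $C_b^n$ and in the $L^2$-Sobolev space $H^n$ are at most $C\|h\|_{(n)}$. By \eqref{psiprime}, the same bound holds for the norm of $h_1$ in $H^{n-1}$. Since $n-1-(p+k+1)>1/2$, the Cauchy--Schwarz inequality shows that
\[
h_1(x)=\int e^{itx}F(t)dt,\qquad\text{where}\qquad \int(1+|t|)^{p+k+1}|F(t)|dt\le C\|h\|_{(n)} .
\]
So $f_2=\int U_t\,F(t)dt$ belongs to $C_b^k$, with norm at most $C\|h\|_{(n)}$. By \eqref{Ft} and Fubini's theorem, $\A f_2=h_1-\E h_1(X)$. Also $\E h_1(X)=\E h(X)$, because $\E\,\A f_1(X)=0$. Thus $f_h=f_1+\operatorname{Re}f_2$ solves \eqref{eq}.

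\emph{Step 2: a dual inequality.} Assume (c), or assume (d) and that $X$ has a positive continuous density $p_X$. We claim that for each $h\in\Sw$ there is a constant $C_h$ with
\begin{equation}\label{dual}
\Big|\int hg\,dx\Big|\le C_h\|\A^*g\|_1\qquad\text{for all }g\in C_c^\infty\text{ with }\int g\,dx=0 .
\end{equation}
Under (c), take for $C_h$ the supremum norm of a weak solution. Under (d), we perturb the target, in the spirit of \cite{Ro}. For small $\varepsilon>0$, the function $p_X+\varepsilon g$ is the density of a rv $W$ with $\D(W)\le\varepsilon\|\A^*g\|_1$. This gives \eqref{dual} with $C_h=C\|h\|_{(r)}$.

After enlarging $C_h$, we may allow complex $h$ and $g$. By \eqref{adjbound} and approximation, \eqref{dual} extends to $g=\mu*G$, where $G\in\Sw$ and $\widehat G(0)=0$. For this $g$, \eqref{shift} shows that $\A^*g=-\mu*(yG)$. Writing $h(x)=\int e^{izx}F(z)dz$, we obtain, for every $F\in\Sw$,
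\begin{equation}\label{dual2}
\Big|\int F\phi\,\widehat G\,dz\Big|\le C_F\,\|\mu*(yG)\|_1 .
\end{equation}

\emph{Step 3: \eqref{dual2} implies {\rm(a)}.} Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,-1]$ and $\chi=1$ on $[0,\infty)$. For $N>s\ge1$, take
\[
\chi_s(z)=\chi(s(z-s)),\qquad \widehat G(z)=\chi_s(z)\,\chi(1-z/N).
\]
The FT of $yG$ is $-i\chi_s'(z)+iN^{-1}\chi'(1-z/N)$. The second term is the FT of a function with $L^1$ norm $C/N$. The first is supported in $[s-1/s,s]$. On that interval, \eqref{psiprime} gives $|\phi|\le C|\phi(s)|$ and $|\phi'|\le Cs|\phi(s)|$. Applying \eqref{carlson} to $\phi\chi_s'$, we get
\[
\|\mu*(yG)\|_1\le Cs^2|\phi(s)|+C/N .
\]

Now let $N\to\infty$ in \eqref{dual2}. It follows that the functionals
\[
F\longmapsto \frac{1}{s^2|\phi(s)|}\int F\phi\chi_s\,dz,\qquad s\ge1,
\]
are pointwise bounded on the Fr\'echet space $\Sw$. By the Banach--Steinhaus theorem, there are $n$ and $C$ such that, for all $s\ge1$ and $F\in\Sw$,
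\begin{equation}\label{BS}
\Big|\int F\phi\chi_s\,dz\Big|\le Cs^2|\phi(s)|\max_{j\le n}\big\|(1+|z|)^nF^{(j)}\big\| .
\end{equation}

Given $t\ge s$, choose $F(z)=\chi'(12Lt(z-t)-1)$. This function is nonnegative, has integral $1/(12Lt)$, and is supported in $[t,t+1/(12Lt)]$. There $\chi_s=1$ and $|\psi(z)-\psi(t)|\le1/4$, so that $|\phi(z)/\phi(t)-1|\le1/2$. Hence the left side of \eqref{BS} is at least $|\phi(t)|/(24Lt)$. The maximum on the right is at most $Ct^{2n}$. Thus
\[
|\phi(t)|\le Ct^{2n+3}|\phi(s)|,\qquad 1\le s\le t .
\]
Since $|\phi|$ is bounded below on $[0,1]$, (a) follows.
\end{proof}

\begin{rem}
(i) By \eqref{psiprime}, $|\phi|$ changes by a bounded factor within distance $1/(1+s)$ of $s$. So (a) is equivalent to polynomial growth of $|\phi(t)|\int_0^t|\phi(s)|^{-1}ds$. This is the hypothesis used in \cite[Section 4]{AH} and in the proof of \cite[Theorem 4.1]{BUV} to compare two IDD.

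(ii) Condition (a) is preserved by convolution. It holds with $p=0$ for self-decomposable laws and for compound Poisson laws. It also holds with $p=0$ for every IDD with finite mean and $\sigma>0$, since then $\operatorname{Re}\psi'(z)=-\sigma^2z+o(z)$ as $z\to\infty$.
\end{rem}

\noindent
The existence part extends to many laws without a mean.

\begin{pro}\label{pro:nomean}
Suppose that {\rm(a)} holds and that $\int w\,d(\pi*|K|)<\infty$. Then {\rm(b)} holds, and the integral in $\A f_h$ converges absolutely. The second hypothesis is satisfied if $\E|X|^{1/2}<\infty$, or if $\nu\le C\nu_\alpha$.
\end{pro}

\begin{proof}
Since $e^{-2c}\le|\widehat\pi|\le1$, the rv $X_0$ satisfies (a). Put $h_0=\int h(\cdot+z)\pi(dz)$. Theorem \ref{thm:solve} gives $f\in C_b^k$ with $\B f=h_0-\E h(X)$. This equation shows that $xf$ is bounded, so $f\in\F$.

Let $f_h=\int f(\cdot+z)\widetilde\pi(dz)$. Integrate \eqref{trans} against $\widetilde\pi(dz)$; the hypothesis makes all terms absolutely convergent. By \eqref{leib},
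\[
\A f_h(y)=\int\B f(y+z)\widetilde\pi(dz)=h(y)-\E h(X).
\]
Also $\|f_h\|_{(k)}\le e^{2c}\|f\|_{(k)}$. The last assertion follows from \eqref{half} with $\pi$ in place of $\mu$, and from the bound $\sup_z\int_{|u|>1}|u|^{-\alpha}w(u+z)du<\infty$, which is H\"older's inequality.
\end{proof}

\noindent
These solutions need not belong to $\F$, so there is no conflict with Theorem \ref{thm:flex}.

\subsection{Properties of the solution}
The semigroup solution of \cite{AH,BUV} remains valid when the probability measures in it are replaced by signed measures.

\begin{lem}\label{lem:signed}
Let $\E|X|<\infty$. Suppose that, for every $a\in(0,1)$, $\phi(z)/\phi(az)$ is the FT of a signed measure $\tau_a$ with $\|\tau_a\|_1\le M$. Then, for $h\in C_b^2$,
\begin{equation}\label{sol}
f_h(x)=-\int_0^1\!\!\int h'(ax+y)\,\tau_a(dy)\,da
\end{equation}
solves \eqref{eq}. If also $h\in C_b^{k+1}$, where $k\ge0$, then
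\begin{equation}\label{Mfactors}
\|f_h^{(k)}\|\le\frac{M}{k+1}\|h^{(k+1)}\| .
\end{equation}
\end{lem}

\begin{proof}
For $h(x)=e^{itx}$, formula \eqref{sol} gives $U_t$. So the first claim holds for trigonometric polynomials, by which we mean finite linear combinations of such functions.

Let $h\in C_b^2$. Cutting off, periodizing and taking Fej\'er means, we find trigonometric polynomials $h_n$ that are bounded in $C_b^2$ and converge to $h$ pointwise, together with two derivatives. Then $f_{h_n}\to f_h$ and $f_{h_n}'\to f_h'$ pointwise and boundedly. Dominated convergence in \eqref{op} proves the first claim. Differentiating \eqref{sol} gives \eqref{Mfactors}.
\end{proof}

\begin{thm}\label{thm:sd}
Let $X$ be infinitely divisible with $\E|X|<\infty$. Then \eqref{eq} has a solution satisfying \eqref{factors} for every $h\in\bigcap_rC_b^r$ if and only if $X$ is self-decomposable.
\end{thm}

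\begin{proof}
Sufficiency is Lemma \ref{lem:signed} with $M=1$. For the converse, put
\[
\Phi_k(t)=(k+1)\int_0^1a^k\frac{\phi(t)}{\phi(at)}\,da .
\]
Define a linear functional $\Lambda$ on trigonometric polynomials by $\Lambda e^{itx}=\Phi_k(t)$. It is real on real polynomials, and $\Lambda1=1$.

A real trigonometric polynomial $g$ without constant term equals $h^{(k+1)}$ for a real trigonometric polynomial $h$. By \eqref{Ft} and uniqueness, $f_h^{(k)}(0)=-\Lambda g/(k+1)$. So \eqref{factors} gives $|\Lambda g|\le\|g\|$. Applying this to $g(x)\cos\varepsilon x$ and letting $\varepsilon\to0$ removes the restriction on the constant term. A functional of norm one with $\Lambda1=1$ is positive. Hence the continuous function $\Phi_k$ is positive definite, and so it is a cf.

As $a\uparrow1$, we have $\phi(t)/\phi(at)-1=(1-a)t\psi'(t)+o(1-a)$. The measures $(k+1)^2a^k(1-a)da$ on $[0,1]$ converge weakly to $\delta_1$. Therefore
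\[
(k+1)(\Phi_k(t)-1)\to t\psi'(t).
\]
For each $\theta>0$, the continuous function $\exp(\theta t\psi'(t))$ is thus a limit of compound Poisson cfs, and hence a cf. Finally, taking Riemann sums in
\[
\frac{\phi(t)}{\phi(at)}=\exp\Big(\int_a^1vt\,\psi'(vt)\,\frac{dv}{v}\Big)
\]
shows that this ratio is a cf.
\end{proof}

\section{Bounds for approximation by tempered stable laws}\label{sec:tsd}

\noindent
The law $\mathrm{TSD}(q)$ is self-decomposable only if $|u|^{-\alpha}q(u)$ agrees almost everywhere with a monotone function on each half-line \cite[Corollary 15.11]{Sato}. The next theorem shows that, up to a constant, the Stein factors need no monotonicity.

\begin{thm}\label{thm:temper}
Let $\alpha\in(0,1)$ and $m_1,m_2>0$.
\begin{enumerate}
\item[(i)] Let $q$ be a tempering function that is H\"older continuous of order $\alpha(1-\alpha)$ in a neighbourhood of $0$, and let $X\sim\mathrm{TSD}(q)$. Then the hypothesis of Lemma \ref{lem:signed} holds for some $M<\infty$. So \eqref{eq} has a solution for every $h\in C_b^2$, and it satisfies \eqref{Mfactors}.
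\item[(ii)] Let $0<\gamma<\alpha(1-\alpha)$ and $\varepsilon>0$, and let $q_0$ be as in \eqref{q0}. There is a tempering function $q$ such that $q-q_0$ is supported in $[0,\varepsilon]$ and has $\gamma$-H\"older norm at most $\varepsilon$, and such that conditions {\rm(a)--(d)} of Theorem \ref{thm:solve} all fail for $\mathrm{TSD}(q)$. In particular, \eqref{eq} has no bounded weak solution for some $h\in\Sw$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Put $\gamma=\alpha(1-\alpha)$, so that $\alpha-\gamma=\alpha^2$. Let $q$ be $\gamma$-H\"older on $[-u_0,u_0]$, and put $R(u)=q(\min(u,u_0))-1$ for $u\ge0$. Then $R(0)=0$, and $R$ is $\gamma$-H\"older on $[0,\infty)$.

On $(0,\infty)$, the measure $q\nu_\alpha$ differs from $(1+R)\nu_\alpha$ by a finite signed measure $\theta$. The factor that $\theta$ contributes to $\phi(z)/\phi(az)$ is the FT of a measure of norm at most $e^{2\|\theta\|_1}$. The negative half-line is handled in the same way as the positive one, and norms are submultiplicative under convolution. So it suffices to treat $\phi=\exp(\psi_\alpha+\psi_R)$, where
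\[
\psi_\alpha(z)=m_1\int_0^\infty\frac{e^{izu}-1}{u^{1+\alpha}}du,\qquad \psi_R(z)=m_1\int_0^\infty\frac{e^{izu}-1}{u^{1+\alpha}}R(u)du .
\]
Fix $a\in(0,1)$ and put $\delta=1-a$. The constants below do not depend on $a$ or $N$.

\emph{Step 1.} We claim that, if $N>0$, $\|F\|\le1$ and $\|F'\|\le N$, then
\begin{equation}\label{main}
\Big|\int_0^\infty\big(F(u)-F(au)\big)R(u)\frac{du}{u^{1+\alpha}}\Big|\le C\,\delta^\alpha N^{\alpha-\gamma}.
\end{equation}
Subtracting $F(0)$, we may assume instead that $|F(u)|\le\min(2,Nu)$. We use the formula
\begin{equation}\label{elem}
\int_0^\infty\min(1,Nu)\,u^{\beta-1-\alpha}du=C_\beta N^{\alpha-\beta},\qquad 0\le\beta<\alpha .
\end{equation}
If $a\le1/2$, then \eqref{main} follows from \eqref{elem} and $|R(u)|\le Cu^\gamma$.

Let $a>1/2$, and put $R_N(u)=N\int_0^{1/N}R(u+v)dv$. Then
\begin{gather*}
|R-R_N|\le CN^{-\gamma},\qquad |R_N(u)|\le C(u^\gamma+N^{-\gamma}),\\
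|R_N(u)-R_N(v)|\le CN^{-\gamma}\min\big\{N|u-v|,\,(N|u-v|)^\gamma\big\}.
\end{gather*}
Since $|F(u)-F(au)|\le\min(2,N\delta u)$, the contribution of $R-R_N$ to \eqref{main} is at most $CN^{-\gamma}(N\delta)^\alpha$. After a change of variable, the contribution of $R_N$ is
\[
\int_0^\infty F(u)\Big[(1-a^\alpha)R_N(u)+a^\alpha\big(R_N(u)-R_N(u/a)\big)\Big]\frac{du}{u^{1+\alpha}} .
\]
As $1-a^\alpha\le\delta$, the first term is at most $C\delta N^{\alpha-\gamma}$ in absolute value, by \eqref{elem}. As $u/a-u\le2\delta u$ and $\gamma<\alpha<1$, the second is at most
\[
CN^{-\gamma}\int_0^\infty\min\big\{N\delta u,(N\delta u)^\gamma\big\}\frac{du}{u^{1+\alpha}}\le CN^{-\gamma}(N\delta)^\alpha .
\]
This proves \eqref{main}.

\emph{Step 2.} Fix a real $\omega\in\Sw$ with $\widehat\omega=1$ on $[-1,1]$ and $\widehat\omega=0$ outside $[-2,2]$. Put $\omega_N(x)=N\omega(Nx)$ and
\[
\rho_N(x)=m_1\int_0^\infty\big(\omega_N(x-u)-\omega_N(x-au)\big)R(u)\frac{du}{u^{1+\alpha}} .
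\]
The integral converges in $L^1$, and
\begin{equation}\label{rhohat}
\widehat\rho_N(z)=\psi_R(z)-\psi_R(az)\qquad\text{for }|z|\le N .
\end{equation}
If $\|g\|\le1$, then $F(u)=\int g(x)\omega_N(x-u)dx$ satisfies $\|F\|\le C$ and $\|F'\|\le CN$. So \eqref{main} and duality give
\begin{equation}\label{rhonorm}
\|\rho_N\|_1\le C\delta^\alpha N^{\alpha^2}=C(\delta N^\alpha)^\alpha .
\end{equation}

\emph{Step 3.} Put $\beta_0=\widehat\omega$ and $\beta_j(z)=\widehat\omega(2^{-j}z)-\widehat\omega(2^{1-j}z)$ for $j\ge1$. Then $\sum_j\beta_j=1$. For $j\ge1$, the function $\beta_j$ is supported in $\{2^{j-1}\le|z|\le2^{j+1}\}$.

Define $p_j$ by $\widehat p_j=\beta_je^{\psi_\alpha}$. Since $e^{\psi_\alpha}$ is a cf, $\|p_0\|_1\le\|\omega\|_1$. We have $\operatorname{Re}\psi_\alpha(z)=-c_1|z|^\alpha$ with $c_1>0$, and $\psi_\alpha'$ is bounded on $\{|z|\ge1\}$. Hence \eqref{carlson} gives, for some $c_2>0$,
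\[
\|p_j\|_1\le C\exp(-c_22^{j\alpha}),\qquad j\ge0 .
\]

Put $Z=(1-a^\alpha)^{-1/\alpha}$ and $N_j=2^{j+1}Z$. By homogeneity, $\psi_\alpha(z)-\psi_\alpha(az)=\psi_\alpha(z/Z)$. Together with \eqref{rhohat}, this yields
\[
\frac{\phi(z)}{\phi(az)}=\sum_{j\ge0}\widehat p_j(z/Z)\,\exp\big(\widehat\rho_{N_j}(z)\big).
\]
Since $\alpha\delta\le1-a^\alpha=Z^{-\alpha}$, the bound \eqref{rhonorm} gives $\|\rho_{N_j}\|_1\le C2^{j\alpha^2}$. So the series is the FT of a measure of norm at most
\[
C\sum_{j\ge0}\exp\big(-c_22^{j\alpha}+C2^{j\alpha^2}\big).
\]
This is finite because $\alpha^2<\alpha$, and it does not depend on $a$.

\vskip 1ex
(ii) Fix $\gamma'$ with $\gamma<\gamma'<\alpha(1-\alpha)$. Let $\zeta\ge0$ be smooth and supported in $(1,2)$, with $\int\zeta=1$. Put $J(v)=\int\zeta(u)\cos(vu)du$. Then $|J|\le1$, $J(0)=1$ and $J(v)\to0$ as $|v|\to\infty$. Fix $v_0>0$ with $J(v_0)\le1/2$.

For a rapidly increasing sequence $(t_j)_{j\ge1}$, put
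\begin{gather*}
u_j=t_j^{\alpha-1},\qquad B_j=t_j^{-\gamma'}u_j^{-\alpha}=t_j^{\alpha(1-\alpha)-\gamma'},\\
Q_j(u)=t_j^{-\gamma'}\,|u/u_j|^{1+\alpha}\,\zeta(u/u_j)\cos(t_ju),\qquad q=q_0+\sum_{j\ge1}Q_j .
\end{gather*}
We have $\|Q_j\|\le Ct_j^{-\gamma'}$ and $\|Q_j'\|\le Ct_j^{1-\gamma'}$. So $Q_j$ has $\gamma$-H\"older norm at most $Ct_j^{\gamma-\gamma'}$. Choose $t_1$ so large, and the growth so fast, that $q-q_0$ has the stated support and norm, that $q\ge q_0/2$, and that
\begin{equation}\label{sparse}
\sum_{i<j}B_i=o(B_j),\qquad t_j^2\sum_{i>j}u_i\le1 .
\end{equation}

Write $-\log|\phi|=\Psi_0+\sum_{j\ge1}\Psi_j$, where $\Psi_0$ corresponds to $q_0$ and
\begin{align*}
\Psi_j(z)&=m_1\int_0^\infty(1-\cos zu)Q_j(u)\frac{du}{u^{1+\alpha}}\\
&=m_1B_j\Big[J(t_ju_j)-\tfrac12J\big((z-t_j)u_j\big)-\tfrac12J\big((z+t_j)u_j\big)\Big].
\end{align*}
Let $s_j=t_j-v_0/u_j$, which lies in $[t_j/2,t_j]$ for large $j$. Since $t_ju_j\to\infty$,
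\[
\Psi_j(s_j)-\Psi_j(t_j)\ge m_1B_j\big(\tfrac14-o(1)\big).
\]
For $i\ge1$ we have $|\Psi_i(z)|\le2m_1B_i$, and also $|\Psi_i(z)|\le2m_1B_iu_i^2z^2\le2m_1u_iz^2$. By \eqref{sparse}, the terms with $1\le i\ne j$ contribute $o(B_j)$ at $s_j$ and at $t_j$. The exponent of $\mathrm{TSD}(q_0)$ has derivative
\[
i\,\Gamma(1-\alpha)\big[m_1(\lambda_1-iz)^{\alpha-1}-m_2(\lambda_2+iz)^{\alpha-1}\big].
\]
Hence $|\Psi_0(s_j)-\Psi_0(t_j)|\le Ct_j^{\alpha-1}v_0/u_j\le C$. Altogether, for large $j$,
\[
\frac{|\phi(t_j)|}{|\phi(s_j)|}\ge\exp\Big(\frac{m_1}5\,t_j^{\alpha(1-\alpha)-\gamma'}\Big),
\]
and (a) fails.

It remains to check that the law has a positive continuous density. Since $q\ge q_0/2$, it has a convolution factor with L\'evy measure $q_0\nu_\alpha/2$. This factor has an integrable cf, and hence a bounded continuous density. It is self-decomposable, hence unimodal \cite[Theorem 53.1]{Sato}, and its support is unbounded in both directions. So its density is everywhere positive, and $\mathrm{TSD}(q)$ also has a positive continuous density. By Theorem \ref{thm:solve}, conditions (b), (c) and (d) fail as well.
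\end{proof}

\noindent
Part (i) extends the zero bias method of Goldstein and Reinert \cite{GR} to these targets. Suppose that $X\sim\mathrm{TSD}(q)$ has finite variance, and put $\nu=q\nu_\alpha$. As in \cite{AH,BUV}, let $Y$ have the density
\[
\frac{1}{\Var(X)}\Big(\I_{\{y>0\}}\int_y^\infty u\,\nu(du)+\I_{\{y<0\}}\int_{-\infty}^y|u|\,\nu(du)\Big).
\]

\begin{cor}
Let $X$ and $M$ be as in Theorem \ref{thm:temper}(i), with $\Var(X)<\infty$. Let $W$ be independent of $Y$ and have the mean and variance of $X$. Let $W^*$, defined on the same space, satisfy $\Cov(W,f(W))=\Var(W)\,\E f'(W^*)$ for all $f\in C_b^1$. Then
\[
d_{\Hc_3}(W,X)\le\frac M3\,\Var(X)\;\E|W^*-W-Y| .
\]
\end{cor}

\begin{proof}
By Fubini's theorem, $\A f(x)=(\E X-x)f(x)+\Var(X)\,\E f'(x+Y)$. So, for $h\in\Hc_3$,
\[
\E h(W)-\E h(X)=\Var(X)\,\E\big[f_h'(W+Y)-f_h'(W^*)\big].
\]
Now use \eqref{Mfactors} with $k=2$.
\end{proof}

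\noindent
Theorem \ref{thm:temper}(ii) excludes bounds that are linear in the Stein discrepancy. Our last example is an IDD with bounded jumps for which no power of the discrepancy suffices.

\begin{exmp}[Failure of every power bound]
For $k\ge1$ let $\varepsilon_k=2^{-2^k}$ and $n_k=\varepsilon_k^{-1/2}$. Let $X=\sum_k\varepsilon_kP_k$, where the $P_k$ are independent Poisson rvs with means $n_k$. Then
\[
\A f(x)=-xf(x)+\sum_k\varepsilon_kn_kf(x+\varepsilon_k).
\]
Let $P_k'$ be independent of these rvs and take the values $x\in\{\frac12,\frac32,\dots\}$ with probabilities $\varpi(x)$ proportional to $n_k^x/\Gamma(x+1)$. Let $W_k$ be obtained from $X$ by replacing $P_k$ with $P_k'$.

For $x\ge\frac32$ we have $x\varpi(x)=n_k\varpi(x-1)$, which is the Poisson recursion. So all terms of $\E\,\A f(W_k)$ cancel, except the one on the event $\{P_k'=\frac12\}$. The recursion also gives $\varpi(x)\ge2\varpi(x-1)$ for $\frac32\le x\le n_k/2$. Therefore
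\[
\D(W_k)\le\tfrac12\varepsilon_k\,\varpi(\tfrac12)\le2^{-n_k/2}.
\]

Let $t$ be the smallest positive number with $e^{it\varepsilon_k}=1$. Then $\E e^{itW_k}=-\phi(t)$. Since $\varepsilon_j/\varepsilon_k$ is an integer for $j\le k$,
\[
-\log|\phi(t)|\le\tfrac12t^2\sum_{j>k}n_j\varepsilon_j^2=O(\varepsilon_k).
\]
Testing with translates of $t^{-r}\cos tx$ gives $d_{\Hc_r}(W_k,X)\ge c_r\,n_k^{-2r}$ for some $c_r>0$. Hence there are no $r$, $C$ and $\theta>0$ for which $d_{\Hc_r}(W,X)\le C\,\D(W)^\theta$ holds for all integrable $W$.
\end{exmp}

\end{document}
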